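# How Static are Graph Attention Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each head of a graph attention network (GAT) ranks the keys in one order, shared by all queries. Brody, Alon and Yahav called this *static* attention, observed that GAT fails to learn their DictionaryLookup benchmark, and concluded that GAT cannot express it. We ask whether static heads really make a static layer, and show that they do not. One unmodified GAT head solves DictionaryLookup for every number $k$ of keys. Averages of GAT heads compute *dynamic* attention exactly when the node representations are in convex position. For linearly independent representations two heads suffice, and a linear combination of three reproduces any hard selection of neighbors exactly.

What GAT loses is margin, and we determine the loss up to constant factors. Over all encoders and widths, the best margin of an $H$-head GAT layer with a linear readout on DictionaryLookup is $\Theta(k^{-1-1/H})$, uniformly in $k$ and $H$. One GATv2 head has constant margin.

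## 1 Introduction

GAT (Veličković et al., 2018) updates each node by a learned weighted average of its neighbors. Brody et al. (2022) proved that, within one head, the order of these weights does not depend on the query. They proposed GATv2, which removes this restriction, and separated the two models experimentally on DictionaryLookup, where every query must report the value stored at its own key. A single GAT head could not fit the training set, and they attributed this to a lack of expressive power.

Their theorem, however, concerns the *coefficients of one head*. A layer multiplies these coefficients by messages and combines several heads. Does the static ranking survive these operations? If it does not, what does static attention cost?

We show that either operation can destroy the ranking. One head solves DictionaryLookup, using the encoder of Brody et al. and, for $k\le127$, no more than their hidden size (Theorem 1). Averaging heads yields dynamic attention (Theorem 2), and three heads select neighbors exactly (Theorem 3).

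Our main result identifies the cost: the optimal margin of $H$ heads is $\Theta(k^{-1-1/H})$ (Theorem 4). Thus one head has margin of order $k^{-2}$, no number of heads beats order $1/k$, and reaching that order takes $\Theta(\log k)$ heads. Finally, $O(\log k)$ *random* heads already reach it, whereas a single random head admits a solution with probability at most $1/k!$ (Theorem 5).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$, and $\mathbf e_v$ for a standard basis vector. LeakyReLU is $L(z)=\max(z,\lambda z)$, with $0<\lambda<1$ fixed. Asymptotic notation may hide a dependence on $\lambda$.

### 2.1 Static and Dynamic Attention

Given node representations $\mathbf h_i$ and neighborhoods $\mathcal N_i$, a GAT head computes scalars $q_i=\mathbf a_1^\top W\mathbf h_i$ and $s_j=\mathbf a_2^\top W\mathbf h_j$, and then

$$\alpha_{ij}=\frac{\exp L(q_i+s_j)}{Z_i},\qquad Z_i=\sum_{l\in\mathcal N_i}\exp L(q_i+s_l).\tag{1}$$

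The head is *static* because $\alpha_{ij}$ increases with $s_j$ for every $i$. If the representations are linearly independent, all $q_i$ and $s_j$ can be prescribed freely, with $W=I$.

Put $a_j=e^{s_j}$ and $b_j=e^{\lambda s_j}$. Dividing by $e^{\lambda q_i}$ shows that $\alpha_{ij}$ equals

$$\alpha_j(t)=\frac{\max(ta_j,b_j)}{\sum_{l\in\mathcal N_i}\max(ta_l,b_l)}\quad\text{at }t=e^{(1-\lambda)q_i}.\tag{2}$$

A GATv2 head with $H$ hidden units instead applies softmax to

$$E_{ij}=\sum_{h=1}^H c_h\,L(q_i^h+s_j^h),\tag{3}$$

where $q_i^h$ and $s_j^h$ are affine in $\mathbf h_i$ and $\mathbf h_j$.

**Definition 2.1** (Dynamic attention; after Brody et al.). Let each of $\mathbf h_1,\dots,\mathbf h_n$ attend to all $n$ nodes. A family of attention matrices is *dynamic* if, for every $\varphi:[n]\to[n]$, it contains a matrix whose $i$-th row has its unique maximum at $\varphi(i)$ for all $i$.

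### 2.2 The DictionaryLookup Problem

There are $k$ queries and $k$ keys, and the neighbors of every query are the $k$ keys. A *dictionary* is a permutation $\pi$ of $[k]$. Key $j$ carries attribute $j$ and value $\pi(j)$. Query $i$ carries only attribute $i$ and must output $\pi(i)$. Dictionaries with repeated values are treated in Section 3.3.

**Definition 2.2** (GAT classifier). An $H$-head GAT classifier consists of arbitrary scalars $q_i^h$ and $s^h(j,v)$, messages $\mathbf m^h(j,v)\in\mathbb R^k$, and vectors $\mathbf r_i\in\mathbb R^k$. Its logits are

$$\mathbf o(i,\pi)=\mathbf r_i+\frac1H\sum_{h=1}^H\sum_{j=1}^k\alpha_{ij}^h\,\mathbf m^h(j,\pi(j)),\tag{4}$$

where $\alpha^h$ is given by (1) with $s_j=s^h(j,\pi(j))$. It *solves* the problem if $\pi(i)$ has the unique largest logit for every $(i,\pi)$.

This covers one GAT layer with any node encoder, any width, averaged or concatenated heads, a residual connection, and a linear readout.

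**Definition 2.3** (Margin). Let $M=\max_{h,j,v}\|\mathbf m^h(j,v)\|_\infty>0$. The margin at $(i,\pi)$ is

$$\frac1M\Big(o_{\pi(i)}(i,\pi)-\max_{v\ne\pi(i)}o_v(i,\pi)\Big).$$

Only the messages are normalized. The attention scores may be arbitrarily large.

## 3 The Expressive Power of Static Heads

We first show that one head solves DictionaryLookup (Section 3.1). We then obtain dynamic attention by averaging heads (Section 3.2), and exact selection by subtracting them (Section 3.3).

### 3.1 Lookup by Elimination

**Theorem 1.** *For every $k$, a single GAT head of hidden size $k+1$ solves DictionaryLookup. The encoder can be a ReLU of the sum of an attribute embedding and a value embedding, as in Brody et al.*

*Proof.* Choose distinct $x_1,\dots,x_k\in[0,1]$ and set

$$q_i=x_i,\qquad s_j=-x_j,\qquad c_j=e^{\frac{1+\lambda}{2}(x_j-1)}\le1,\qquad \mathbf m(j,v)=-c_j\mathbf e_v,\qquad \mathbf r_i=0.$$

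Since $L(z)=\frac{1+\lambda}2z+\frac{1-\lambda}2|z|$,

$$o_{\pi(j)}(i,\pi)=-\alpha_{ij}c_j=-\frac{c_i}{Z_i}\exp\Big(\frac{1-\lambda}2|x_i-x_j|\Big).\tag{5}$$

This is uniquely maximized at $j=i$.

To implement it, embed attribute $j$ as $(x_j,c_j\mathbf 1)\in\mathbb R^{1+k}$ and value $v$ as $(0,\mathbf e_v-\mathbf 1)$. The ReLU of their sum is $(x_j,c_j\mathbf e_v)$. Take $W=I$, let $\mathbf a_1=-\mathbf a_2$ read the first coordinate, and let the readout negate the other $k$ coordinates. ∎

Every key votes *against* its own value, and the matching key objects least. The factors $c_j$ cancel the static ranking and leave only the distance created by the kink of $L$.

The aggregated vector is nonnegative, so a ReLU or ELU after aggregation leaves it unchanged. A residual connection adds the same amount to every logit. So does a self-loop, which also changes $Z_i$. The solution survives all three modifications.

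### 3.2 Building Dynamic Attention from Static Heads

If heads share $W$, a linear combination of their outputs is an aggregation with the same combination of their coefficients. At small scale, the heads of GAT then act as the hidden units of GATv2.

**Lemma 1.** *Fix a finite graph and a score $E$ as in (3). Let $\alpha^h$ be the GAT head with scalars $\eta q_i^h$ and $\eta s_j^h$. For $j,l\in\mathcal N_i$, as $\eta\downarrow0$,*

$$\sum_hc_h(\alpha_{ij}^h-\alpha_{il}^h)=\frac{\eta}{|\mathcal N_i|}(E_{ij}-E_{il})+O(\eta^2).$$

*Proof.* We have $L(\eta z)=\eta L(z)$. For $y\in\mathbb R^n$ with mean $\bar y$, Taylor expansion gives $\operatorname{softmax}(\eta y)_j=\frac1n+\frac\eta n(y_j-\bar y)+O(\eta^2)$. ∎

So $H$ GAT heads reproduce every strict comparison made by a GATv2 head of width $H$. This uses signed coefficients, but a plain average is often enough. Say that points are in *convex position* if none lies in the convex hull of the others. Distinct unit vectors, for example, are in convex position.

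**Theorem 2.** *Consider averages $\frac1H\sum_h\alpha^h$ of GAT heads on $\mathbf h_1,\dots,\mathbf h_n$, where $n\ge2$.*

*(a) Allow a bias inside $L$, as in GATv2. The averages are dynamic for some $H$ if and only if the representations are in convex position. In that case, $2n^2$ heads can give every query any prescribed ranking of all the keys.*

*(b) If the representations are linearly independent, two heads without biases are dynamic.*

The proof is in Appendix A. An average of heads is convex in the key representation, and this turns out to be its only obstruction. Part (b) is optimal, since one head is static.

### 3.3 Exact Selection

Dynamic attention only asks that the chosen key have the largest weight. Three heads can give it all the weight.

**Theorem 3.** *Take any finite graph with linearly independent representations and any choice $\varphi(i)\in\mathcal N_i$ for its queries. There are three GAT heads and $\delta>0$ such that, on every edge into a query,*

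$$\frac{\alpha^1_{ij}+\alpha^2_{ij}-(2-\delta)\alpha^3_{ij}}{\delta}=\mathbb 1[j=\varphi(i)].$$

*Three is optimal: for $n\ge8$, no linear combination of two heads with full neighborhoods is the $n\times n$ identity.*

The proof, in Appendix B, takes a second difference of (2) across a kink. The two step sizes are chosen to compensate for the softmax denominators.

In DictionaryLookup, the construction needs four scalars per attribute: one key score and three query scores. Three heads therefore retrieve arbitrary value vectors exactly, with or without repetitions, using four extra coordinates for any $k$.

## 4 The Cost of Static Attention

The constructions above rely on small differences between nearly equal weights. We now show how small these differences must be (Section 4.1), and when random heads provide them (Section 4.2).

### 4.1 The Optimal Margin

**Theorem 4.** *Let $k\ge2$ and $H\ge1$.*

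*(a) Some $H$-head GAT classifier has margin at least $\frac{1-\lambda}{4e^2}\,k^{-1-1/H}$ at every $(i,\pi)$.*

*(b) If an $H$-head GAT classifier has margin at least $\gamma$ on 90% of the pairs $(i,\pi)$, then $\gamma\le Ck^{-1-1/H}$, where $C$ is an absolute constant.*

*Proof of (a).* Let $R=Hk^{-1/H}/(2e)$. An $\ell_1$ ball of radius $R$ in $\mathbb R^H$ has volume $(2R)^H/H!\le1/k$. We can therefore greedily choose $\mathbf x_1,\dots,\mathbf x_k\in[0,1]^H$ at pairwise $\ell_1$ distance at least $R$.

Let head $h$ be the head of Theorem 1, built from the $h$-th coordinates of these points. Then $M\le1$. In (5) we have $c_i\ge e^{x_i-1}$ and $Z_i\le ke^{x_i}$, so $c_i/Z_i\ge1/(ek)$. Averaging over heads and using $e^z-1\ge z$ gives, for $j\neq i$,

$$o_{\pi(i)}-o_{\pi(j)}\ge\frac{1-\lambda}{2ek}\cdot\frac{\|\mathbf x_i-\mathbf x_j\|_1}{H}\ge\frac{1-\lambda}{4e^2}\,k^{-1-1/H}.\qquad∎$$

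Part (b) is proved in Appendix C. Its two factors have separate causes. A typical key receives weight $O(1/k)$ from *every* query. Also, the rows of a head lie on a curve of bounded length, so two of the $k$ queries are within $O(k^{-1/H})$ of each other in all heads. Exchanging the values of these two queries multiplies the two effects.

**Comparison with GATv2.** The score $-K[L(i-j)+L(j-i)]=-K(1-\lambda)|i-j|$ uses two hidden units. With messages $\mathbf e_v$, its margin tends to 1 as $K\to\infty$. Hence GATv2 reaches mean cross-entropy $0.05$ with $M=O(\log k)$.

By Markov's inequality, any classifier with this mean loss has loss at most $0.5$, and hence a logit gap of at least $0.4$, on 90% of the pairs. So GAT needs $M=\Omega(k^{1+1/H})$.

**The effect of node degree.** Brody et al. hypothesized that dynamic attention matters most at high degrees. For a fixed selection $\varphi(i)\in\mathcal N_i$ and linearly independent representations, the worst-case margin is indeed governed by degree.

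Suppose all in- and out-degrees are at most $\Delta$. Draw an arc from each $j\in\mathcal N_i\setminus\{\varphi(i)\}$ to $\varphi(i)$. This digraph has out-degrees at most $\Delta$, so it has a proper coloring with $2\Delta+1$ colors. Pack that many points as above, let $\mathbf x_j$ be the point of $j$'s color, and use $q_i^h=x_{\varphi(i)}^h$. The same calculation shows that the vote $-\frac1H\sum_h\alpha_{ij}^hc_j^h$ is largest at $\varphi(i)$, by a gap of $\Omega(\Delta^{-1-1/H})$, whatever the size of the graph. Theorem 4(b) shows that this is tight on the complete bipartite graph.

### 4.2 Random Heads

Brody et al. found that eight heads fit the training data while one head did not. A similar contrast is provable when the attention is random and frozen.

**Theorem 5.** *Draw all $q_i^h$ and $s_j^h$ independently and uniformly from $[-1,1]$, and set $s^h(j,v)=s^h_j$. Let $k\ge3$ and $0<\varepsilon<1$.*

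*(a) If $H=1$, the probability that some choice of $\mathbf m$ and $\mathbf r$ solves DictionaryLookup is at most $1/k!$.*

*(b) If $H\ge C_\lambda\log(k/\varepsilon)$, then with probability at least $1-\varepsilon$ some messages achieve margin $\Omega(1/k)$ at every $(i,\pi)$.*

The proof is in Appendix D. With one head, the query and key scores must be in exactly opposite orders. With many heads, no coordination between them is needed, and fitting the messages in (4) is a convex problem. For constant $\varepsilon$, Theorem 4 shows that both the margin and the number of heads in (b) are optimal up to constants, even against trained attention.

### 4.3 Discussion

**Is GATv2 still the better choice for lookups?** Our results support it, because it solves the task with far smaller messages. But the reported failure of one GAT head cannot be explained by the absence of a solution.

**What the results do not cover.** Theorem 4(b) concerns one layer with a linear readout, on the bipartite graph without self-loops. Its constant is large, so it is an asymptotic statement. Theorem 5 concerns frozen scores that depend only on attributes. It is consistent with the published experiment, but it does not analyze gradient descent on the attention parameters.

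## 5 Related Work

**Limitations of GAT.** Qiu et al. (2018) noticed that GAT preserves the order of keys. Brody et al. (2022) introduced static and dynamic attention and the benchmark studied here. Their theorem about a single head's coefficients is unaffected by our results. Fountoulakis et al. (2023) analyze graph attention on stochastic block models, and Mustafa et al. (2023) identify obstacles to training it. Fang et al. (2025) make GAT non-static by adding a negated absolute value to its score. Equation (5) shows that negative messages obtain this effect with the original score. We know of no earlier GAT solution to DictionaryLookup, or bound on its margin.

**Scalar attention.** The closest constructions are those of Vialard and Boufadène (2025), whose attention replaces softmax by the kernel $(q-s)_+$. They split this kernel into a linear part and a distance, and combine three ReLUs into a bump. We use both devices. Theorems 1 and 3 make them work through GAT's exponential and its separate normalization of each head.

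**Combining weak heads.** Raikova (2026) characterizes mixtures of heads with product scores $q_is_j$. That work uses the facts that such a head has at most two strict winners and a bounded sum of column maxima; Appendices C and D use analogues for GAT. Amsel et al. (2024) prove lower bounds for low-rank heads on nearest-neighbor retrieval. They also aggregate weak votes from random rank-one heads, which is the idea behind Theorem 5(b). The convexity obstruction in Theorem 2 appears for dot products in Demeter et al. (2020) and in the appendix of Brody et al.

## 6 Conclusion

The static ranking of a GAT head does not carry over to the output of a GAT layer. One head solves DictionaryLookup. On linearly independent representations, two heads are dynamic and three select exactly. On this benchmark, the gap between GAT and GATv2 lies in the margin: $\Theta(k^{-1-1/H})$ for $H$ static heads, against a constant for one dynamic head.

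## A Proof for Theorem 2

**Necessity in (a).** Fix the parameters and a query $i$, and regard the $Z_i^h$ as constants. Each key score $s^h(\cdot)$ is affine, so

$$\mathbf y\mapsto\sum_h\frac{\exp L(q_i^h+s^h(\mathbf y))}{Z_i^h}$$

is convex. A key in the convex hull of the others is therefore never the unique maximizer.

**Sufficiency in (a).** Let $T$ be an $n\times n$ matrix whose rows have the desired strict rankings. Choose a linear functional that takes distinct values $\psi_i$ on the $\mathbf h_i$. Relabel so that $\psi_1<\dots<\psi_n$, and put $\psi_0=\psi_1-1$. The functions $i\mapsto(\psi_i-\psi_{r-1})_+$, for $r\in[n]$, form a triangular basis. Hence

$$T_{ij}=\sum_rc_{rj}(\psi_i-\psi_{r-1})_+$$

for some coefficients $c_{rj}$. Adding one constant to all of them shifts each row of $T$ by a constant, so we may assume $c_{rj}>0$.

By convex position, there are affine functions $f_l$ with $f_l(\mathbf h_l)=0$ and $f_l(\mathbf h_j)\le\psi_0-\psi_n$ for $j\ne l$. Then

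$$T_{ij}=\sum_{r,l}c_{rl}\big(\psi_i-\psi_{r-1}+f_l(\mathbf h_j)\big)_+,$$

because the terms with $l\ne j$ vanish. Now use $(1-\lambda^2)z_+=L(z)+L(-\lambda z)$ and move the positive coefficients inside $L$. This writes $T$ in the form (3), with $2n^2$ units and every $c_h=1$. Lemma 1, with $\eta$ small, gives the desired rankings.

**Part (b).** In the first head take $s_j=\eta j$ and restrict query scores to $q\in(-2\eta,-\eta)$. Only key 1 has $q+s_j<0$. Thus key 1 has weight $1-\mu(q)$, and key $j\ge2$ has weight $\mu(q)p_j$. Here $p_2<\dots<p_n$ do not depend on $q$, and $\mu$ is strictly increasing, since $\mu/(1-\mu)$ is proportional to $e^{(1-\lambda)q}$. Consequently, the difference $d_j(q)$ between the weights of keys $j+1$ and $j$ is strictly increasing in $q$.

Choose $y_1<\theta_1<y_2<\dots<\theta_{n-1}<y_n$ in this interval. Define $\beta$ by $\sum_j\beta_j=1$ and $\beta_{j+1}-\beta_j=-d_j(\theta_j)$. As $\eta\to0$ all $d_j$ tend to zero uniformly, so $\beta$ is positive for small $\eta$. A second head with key scores $\log\beta_j$ and sufficiently large query scores has every row equal to $\beta$.

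Give query $i$ the score $y_{\varphi(i)}$ in the first head. From key $j$ to key $j+1$, the sum of the heads changes by $d_j(y_{\varphi(i)})-d_j(\theta_j)$. This is positive for $j<\varphi(i)$ and negative otherwise. The unique maximum is at $\varphi(i)$. ∎

## B Proof for Theorem 3

**Three heads suffice.** Give all three heads the same distinct key scores, so that the numbers $t_j=b_j/a_j$ are distinct. Fix a query $i$ and let $l=\varphi(i)$. Below, vectors are indexed by $\mathcal N_i$, and $|\mathbf u|$ is the sum of the entries of $\mathbf u$.

By (2), the attention row is $\boldsymbol\alpha(t)=\mathbf u(t)/|\mathbf u(t)|$, where $u_j(t)=a_j\max(t,t_j)$. For small $x>0$,

$$\mathbf u(t_l\pm x)=\mathbf u(t_l)\pm x\mathbf v_\pm,\qquad \mathbf v_-=(a_j\mathbb 1[t_j<t_l])_j,\qquad \mathbf v_+=\mathbf v_-+a_l\mathbf e_l.$$

With $\mathbf p=\boldsymbol\alpha(t_l)$, this gives

$$\boldsymbol\alpha(t_l\pm x)=\mathbf p\pm\frac{x}{|\mathbf u(t_l\pm x)|}\big(\mathbf v_\pm-|\mathbf v_\pm|\,\mathbf p\big).$$

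Both fractions are positive and continuous, and tend to zero with $x$. So for every sufficiently small $\delta>0$ there are $x_+$ and $x_-$ that make them equal to $\delta/a_l$. Adding the two rows,

$$\boldsymbol\alpha(t_l+x_+)+\boldsymbol\alpha(t_l-x_-)=(2-\delta)\,\boldsymbol\alpha(t_l)+\delta\,\mathbf e_l.$$

These three values of $t$ determine the three scores of query $i$. There are finitely many queries, so one $\delta$ serves them all.

**Two heads do not suffice.** Suppose $c\alpha+c'\alpha'=I$. All attention weights are positive, so we may assume $c>0>c'$. Then

$$X_{ij}:=\log\alpha_{ij}-\log\alpha'_{ij}=\log(-c'/c)+\epsilon_i\mathbb 1[i=j],\qquad\epsilon_i>0.$$

For $j\ne l$, any third row shows that $s_j-s_l$ and $s'_j-s'_l$ have the same sign. They cannot both vanish, since row $j$ would give $\epsilon_j=0$. Relabel the nodes so that both $s$ and $s'$ are strictly increasing.

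Let $\sigma_{ij}$ be the slope of the chord of $L$ over $[q_i+s_j,q_i+s_{j+1}]$, and define $\sigma'_{ij}$ likewise. Each row of slopes is nondecreasing in $[\lambda,1]$, with at most one entry outside $\{\lambda,1\}$. Any two such sequences are comparable entrywise. Hence each row of $R_{ij}=\sigma_{ij}/\sigma'_{ij}$ lies entirely in $[\lambda,1]$ or entirely in $[1,1/\lambda]$.

Put $\rho_j=(s'_{j+1}-s'_j)/(s_{j+1}-s_j)$. The difference $X_{i,j+1}-X_{ij}$ has the sign of $R_{ij}-\rho_j$. Therefore

$$R_{i,i-1}>\rho_{i-1},\qquad R_{ii}<\rho_i,\qquad R_{1j}=\rho_j\quad(j\ge2).$$

The first rows of $\sigma$ and $\sigma'$ each change value at most twice. There are $n-3\ge5$ pairs $(i-1,i)$ with $3\le i\le n-1$, so both rows are constant on one of them. For that pair, $\rho_{i-1}=\rho_i\in\{\lambda,1,1/\lambda\}$. This number lies strictly between two entries in row $i$ of $R$, which is impossible. ∎

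## C Proof for Theorem 4(b)

For one head on a set of keys, let $A=\sum_ja_j$ and $B=\sum_jb_j$. Define the *load* of key $j$ as

$$w_j=a_j/A+b_j/B.$$

The loads sum to 2 and do not depend on the query.

**Lemma 2.** *For all $t>0$, we have $\alpha_j(t)\le w_j$. Moreover, let $A_0\in[A/2,A]$, $B_0\in[B/2,B]$, and $\tau(t)=tA_0/(tA_0+B_0)$. Then*

$$|\alpha_j(t)-\alpha_j(t')|\le12\,w_j\,|\tau(t)-\tau(t')|.$$

*Proof.* The denominator in (2) is at least $\max(tA,B)$, which gives the first claim. For the second, write $\alpha_j=u_j/U$, where

$$u_j=\max\big(\tau a_j/A_0,\ (1-\tau)b_j/B_0\big),\qquad U=\sum_ju_j.$$

As functions of $\tau$, $u_j$ is $2w_j$-Lipschitz and $U$ is 4-Lipschitz. Also $U\ge\max(\tau,1-\tau)\ge1/2$. Using primes for values at $t'$,

$$|\alpha_j-\alpha_j'|\le\frac{|u_j-u_j'|+\alpha_j'|U-U'|}{U}\le12\,w_j|\tau-\tau'|.\qquad∎$$

Rescale the classifier so that $M=1$. Call $(i,\pi)$ *good* if its margin is at least $\gamma$.

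**Exchanging two values.** Fix $i\ne i'$ and $\pi$. Let $\pi'$ exchange the values $v=\pi(i)$ and $v'=\pi(i')$, and put $D=o_v-o_{v'}$. If all four pairs in $\{i,i'\}\times\{\pi,\pi'\}$ are good, then

$$4\gamma\le D(i,\pi)-D(i',\pi)-D(i,\pi')+D(i',\pi').\tag{6}$$

The vectors $\mathbf r_i$ and $\mathbf r_{i'}$ cancel in this expression.

Consider one head. For $\omega\in\{\pi,\pi'\}$, let $g_j(\omega)=m_v(j,\omega(j))-m_{v'}(j,\omega(j))$, so that $|g_j|\le2$. Let $G(t)$ be the attention-weighted mean of the $g_j$ after deleting keys $i$ and $i'$, with $G=0$ if $k=2$. This function is the same for both dictionaries. The head contributes $\frac1H(G(t)+F_\omega(t))$ to $D$, where

$$F_\omega(t)=\sum_{j\in\{i,i'\}}\alpha_j(t;\omega)\big(g_j(\omega)-G(t)\big).$$

The separate term $G(t)$ also cancels in (6). Define

$$\Lambda=\frac1H\sum_h\ \sum_{\omega\in\{\pi,\pi'\}}\big(w_i^h(\omega)+w_{i'}^h(\omega)\big).$$

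Since $|F_\omega|\le4(w_i(\omega)+w_{i'}(\omega))$, inequality (6) gives

$$\gamma\le2\Lambda.\tag{7}$$

We can do better if the two queries are close. Let $S\supseteq\{i,i'\}$ be a set of attributes whose keys have total load at most $1/2$ in every head, under both dictionaries. In each head, take $A_0$ and $B_0$ to be the sums over the keys outside $S$. Lemma 2 then applies with the same $\tau$ to $\pi$, to $\pi'$, and to the keys other than $i,i'$.

Suppose that in every head the $\tau$-values of queries $i$ and $i'$ differ by at most $\delta$. Between these queries, $\alpha_j$ changes by at most $12w_j\delta$, and $G$ changes by at most $48\delta$. So $F_\omega$ changes by at most $(4\cdot12+48)\,\delta\,(w_i(\omega)+w_{i'}(\omega))$. Inequality (6) now gives

$$\gamma\le24\,\delta\Lambda.\tag{8}$$

It remains to find suitable $i,i',\pi$. We choose them at random, in such a way that each of the four pairs in (6) is uniformly distributed. All four are then good except with probability $0.4$. Also $\mathbb E\Lambda=8/k$, so $\Lambda\le80/k$ except with probability $0.1$.

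**The case $k^{1/H}\le800$.** Choose $\pi$ and a pair $i\ne i'$ uniformly and independently. With positive probability both events above hold, and (7) yields $\gamma\le160/k\le128000\,k^{-1-1/H}$.

**The case $k^{1/H}>800$.** Since $k>800^H\ge800H$, there is an even integer $n$ with

$$\frac{k}{80H}\le n\le\frac{k}{40H}.$$

Choose $\pi$ and an $n$-element set $S\subset[k]$ uniformly and independently. Use the keys outside $S$ to define $\tau$ in each head. This assigns to every query in $S$ a point of $[0,1]^H$ that depends only on $S$ and $\pi|_{S^c}$.

Divide the cube into $N^H\le n/10$ cells of side $1/N$, where $N=\lfloor(n/10)^{1/H}\rfloor$. Since $(n/10)^{1/H}\ge k^{1/H}/800>1$, we have $N\ge k^{1/H}/1600$. By a fixed rule, pair the queries of $S$ within cells, leaving at most one per cell, and then pair the leftovers. Choose $i$ uniformly from $S$ and let $i'$ be its partner. They share a cell except with probability $0.1$.

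Given $(S,\pi)$, each of $i$ and $i'$ is uniform on $S$. Hence $(i,\pi)$ and $(i',\pi)$ are uniformly distributed. Given $(S,\pi|_{S^c},i,i')$, the values on $S$ are still in uniformly random order. Hence $(S,i,i',\pi')$ has the same distribution as $(S,i,i',\pi)$, and all four pairs are uniform.

For either dictionary, the load of $S$ summed over all heads has expectation $2Hn/k\le1/20$. It exceeds $1/2$ with probability at most $0.1$.

The failure probabilities sum to at most $0.4+0.1+0.1+2\cdot0.1<1$. So for some outcome, (8) applies with $\delta=1/N$ and $\Lambda\le80/k$. This gives

$$\gamma\le24\cdot1600\cdot80\cdot k^{-1-1/H}.\qquad∎$$

## D Proof for Theorem 5

**Part (a).** Suppose some messages solve the problem. Let $c_j$ be the mean diagonal entry minus the mean off-diagonal entry of the matrix $(m_u(j,v))_{u,v}$. The attention does not depend on $\pi$, so $\mathbb E_\pi\, o_{\pi(j)}(i,\pi)$ equals $\alpha_{ij}c_j$ plus a term independent of $j$. Thus

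$$\alpha_{ii}c_i>\alpha_{ij}c_j\qquad(i\ne j).\tag{9}$$

If some $c_j\ge0$, then (9) makes all of them positive. By (2), every $i$ is then the unique maximizer of either $j\mapsto c_ja_j$ or $j\mapsto c_jb_j$. This is impossible for $k\ge3$.

So all $c_j<0$. Combining (9) for $(i,j)$ and $(j,i)$ gives $\alpha_{ii}\alpha_{jj}<\alpha_{ij}\alpha_{ji}$, that is,

$$L(q_i+s_i)+L(q_j+s_j)<L(q_i+s_j)+L(q_j+s_i).$$

By convexity of $L$, this forces $(q_i-q_j)(s_i-s_j)<0$ for every $i\ne j$. The two sequences are in opposite orders with probability $1/k!$.

**Part (b).** Set $\mathbf r_i=0$ and $\mathbf m^h(j,v)=q_j^hs_j^h\mathbf e_v$, so that $M\le1$. For every $\pi$, the logit of $\pi(j)$ at query $i$ is the mean of $H$ independent copies of $Y_{ij}=\alpha_{ij}q_js_j$. Scores within a row differ by at most 2, so $e^{-2}/k\le\alpha_{ij}\le e^2/k$.

If $j\ne i$, then $q_j$ is independent of $\alpha_{ij}s_j$, and $\mathbb EY_{ij}=0$.

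For the diagonal, let $p_j(q)$ be the weight that a query with score $q$ gives to key $j$, and let $f(q)=\sum_jp_j(q)s_j$. By symmetry of the keys, $\mathbb EY_{ii}=\mathbb E[qf(q)]/k$. Away from finitely many kinks,

$$f'(q)=\frac12\sum_{j,l}p_jp_l\,(s_j-s_l)\big(L'(q+s_j)-L'(q+s_l)\big).$$

Every term is nonnegative, and $p_jp_l\ge e^{-4}/k^2$. For $|q|\le1$ and uniform $s$, we have $\operatorname{Cov}(s,L'(q+s))=(1-\lambda)(1-q^2)/4$. Hence $\mathbb Ef'(q)\ge(1-\lambda)(1-q^2)/(8e^4)$. Integration by parts gives

$$\mathbb E[qf(q)]=\frac14\int_{-1}^1(1-q^2)\,\mathbb Ef'(q)\,dq\ \ge\ \frac{1-\lambda}{30e^4}=:\nu.$$

Since $|Y_{ij}|\le e^2/k$, Hoeffding's inequality puts all $k^2$ means within $\nu/(3k)$ of their expectations, except with probability at most $2k^2\exp(-H\nu^2/(18e^4))$. This is at most $\varepsilon$ for a suitable $C_\lambda$. On that event the margin is at least $\nu/(3k)$ at every $(i,\pi)$. ∎
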